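# Leapfrogging and a Three-Fifths Law for the Random Dial-a-Ride Problem with Homogeneous Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle of capacity $Q$ must travel at least $1/Q$ times the total length of the trips it serves. This paper determines, up to a factor $O(\ln^6 n)$, how far the optimum of the Euclidean dial-a-ride problem exceeds this bound under homogeneous random demand. Customers have unit loads and no time windows, pickups are uniform on a torus, and trip vectors have a Lipschitz density that is positive at the origin. For $n$ customers on the unit torus, the expected excess has order $n^{3/5}Q^{-2/5}$ for $2\le Q\le n^{1/4}$, order $Q^2$ for $n^{1/4}\le Q\le n^{1/3}$, and order $n^{3/4}Q^{-1/4}$ for $n^{1/3}\le Q\le n$. For symmetric trip densities, the same law holds per unit area in a planar square with customer density $n$ and side between $\sqrt n$ and $n$. At fixed capacity, the exponent $3/5$ requires leapfrogging. If at most $L$ customers are served between moments when the vehicle is empty, the exponent is at least $3L/(5L-2)$.

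**Keywords:** vehicle routing • dial-a-ride problem • probabilistic analysis • fragments • ride pooling

## 1. Introduction

In the dial-a-ride problem (DARP), vehicles of capacity $Q$ carry customers from pickup to delivery locations at minimum total distance. Several exact algorithms for such problems assemble routes from smaller pieces. Alyasiry, Forbes, and Bulmer (2019) cut a route wherever the vehicle is empty and call the pieces *fragments*. Rist and Forbes (2021) observed that DARP fragments can be arbitrarily long even when $Q=2$, because customers can *leapfrog*:
$$(p_1,p_2,d_1,p_3,d_2,p_4,d_3,\dots).$$
They introduced restricted fragments to represent such routes. Zhao et al. (2024) study the variant that limits the number of pickups per trip. These works raise the question of how much leapfrogging saves on typical instances. To answer it, one must know the cost of a typical optimal solution.

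The probabilistic analysis of routing goes back to Beardwood, Halton, and Hammersley (1959). Stein (1978) studied the uncapacitated DARP, whose cost for $n$ uniform requests has order $\sqrt n$. With finite capacity, the benchmark is the *flow bound*, which is the total trip length divided by $Q$ (Haimovich and Rinnooy Kan 1985, Charikar and Raghavachari 1998). The excess over this bound is the distance lost to empty seats and detours. For $Q=1$, Treleaven, Pavone, and Frazzoli (2013) reduce the excess to a bipartite matching cost. For uniform planar points, that cost has order $\sqrt{n\ln n}$ (Ajtai, Komlós, and Tusnády 1984).

For $Q\ge2$, the closest work uses batches, in which a group of customers boards and then alights. Olsen (2016) groups customers with similar origins and destinations and proves that the loaded distance is asymptotically optimal for slowly growing $Q$. Grouping in four dimensions points to an excess of order $n^{3/4}$. Gupta et al. (2010) show that batches lose at most a logarithmic factor in any metric. They also obtain a lower bound for Euclidean instances that corresponds to the case $Q=\sqrt n$ below. Daganzo and Ouyang (2018) and Zech et al. (2022) study capacitated pooling through approximate models and simulation.

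This paper makes three contributions for homogeneous demand with unit loads. First, we prove a lower bound on the excess for all $2\le Q\le n$, with transitions at $Q=n^{1/4}$ and $Q=n^{1/3}$. Second, in the absence of time windows, we construct routes that match it within a factor $O(\ln^6n)$. The construction works on a torus and, for symmetric demand, in a large planar square. Third, we show that at fixed capacity every constant limit on fragment size gives a strictly larger exponent. To our knowledge, the first two regimes and the bound for short fragments are new. The third regime is the one in which batching suffices.

An informal calculation explains the exponent $3/5$. Suppose that $Q$ is fixed and each vacated seat is refilled at once. A new customer at distance $\delta$, whose direction differs from the vehicle's by an angle $\theta$, adds about $\delta+\theta^2$ to the excess. Such a customer exists when $n\delta^2\theta\approx1$. Taking $\theta^2=\delta$ gives an excess of $n^{-2/5}$ per customer. A proof must also serve every customer, keep all seats moving together, and exclude every other kind of route.

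Section 2 defines the model and states the results. Section 3 proves the lower bounds. Section 4 assigns customers to narrow corridors, Section 5 turns this assignment into routes, and Section 6 concludes.

## 2. The Random Dial-a-Ride Problem

Fix a probability density $g$ on $[-\frac12,\frac12]^2$ that is Lipschitz on this square and satisfies $g(0)>0$. Let $n,Q,S$ be integers with $2\le Q\le n$ and $1\le S\le n$. Unless stated otherwise, the positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $g$.

**Definition 1 (Random Instance).** There are $m=nS^2$ independent customers with unit loads. Customer $i$ has a pickup $p_i$ uniform in $[0,S]^2$, an independent trip vector $v_i$ with density $g$, and a delivery $d_i=p_i+v_i$. Distances are Euclidean in the *planar model*. In the *periodic model*, they are measured on the torus $\mathbb R^2/S\mathbb Z^2$.

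The simplest case is the periodic model with $S=1$ and $g\equiv1$. It consists of $n$ independent uniform pairs of points on the unit torus.

A solution is a set of routes from a fixed depot in the square that obeys the pairing, precedence, and capacity constraints. Customers never change vehicles. The fleet size is immaterial because routes can be concatenated. We call pickups and deliveries *stops*.

**Definition 2 (Excess).** The flow bound is $F=\frac1Q\sum_i|v_i|$. The *excess* of a solution is its length minus $F$. The minimum excess is denoted by $X^*$.

Customer $i$ rides a distance of at least $|v_i|$, so $X^*\ge0$.

**Definition 3 (Fragment).** A *fragment* is a segment of a route from a pickup by an empty vehicle to the next delivery that empties it. A solution with $k$ fragments has *mean fragment size* $\ell=m/k$.

Define
$$
\Phi=\begin{cases}
n^{3/5}Q^{-2/5},&2\le Q\le n^{1/4},\\
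Q^2,&n^{1/4}\le Q\le n^{1/3},\\
n^{3/4}Q^{-1/4},&n^{1/3}\le Q\le n.
\end{cases}
$$

**Theorem 1.** *The following statements hold for the instances of Definition 1.*

1. *In both models, $X^*\ge cS^2\Phi$ with probability at least $1-2^{-m}$.*
2. *In the periodic model, $\mathbb EX^*\le CS^2\Phi\ln^6n$.*
3. *In the planar model, if $g(v)=g(-v)$ for all $v$, then $\mathbb EX^*\le C(S^2\Phi\ln^6n+nS)$.*

Because $\Phi\ge\sqrt n$, the boundary term $nS$ can be dropped when $S\ge\sqrt n$. The excess is not monotone in the capacity. As $Q$ grows, $\Phi$ falls from order $n^{3/5}$ to $n^{1/2}$, rises to $n^{2/3}$, and falls back to $n^{1/2}$.

**Theorem 2.** *In both models, with probability at least $1-2^{-m}$, every solution has excess at least*
$$cS^2\,n^{3\ell/(5\ell-2)}\,Q^{-(2\ell+1)/(5\ell-2)},$$
*where $\ell$ is its mean fragment size.*

For $\ell=2,3,4,\dots$, the exponents of $n$ are $3/4,\ 9/13,\ 2/3,\dots$, and they decrease to $3/5$. Both lower bounds remain valid when time windows or other constraints are added.

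## 3. Lower Bounds

We use a first-moment argument over all collections of fragments. Small excess confines each movement to a narrow cone around the mean direction of the customers on board. The main task is to count the possible sequences of cones.

### 3.1. Headings

A *leg* is a movement between consecutive stops of a fragment. It is *full* if it carries $Q$ customers. Let $w_e\in\mathbb R^2$ be the displacement along leg $e$. The sum of $w_e$ over the legs ridden by customer $i$ has length at least $|v_i|$. Let $\omega_i$ be the unit vector in the direction of this sum, and put
$$b_e=\frac1Q\sum_{i\text{ on board during }e}\omega_i,\qquad \kappa_e=1-|b_e|.$$
The *heading* $h_e$ is the unit vector in the direction of $b_e$, chosen arbitrarily if $b_e=0$. A leg that is not full has $\kappa_e\ge1/Q$.

We have $\sum_e\langle w_e,b_e\rangle\ge F$. If $\phi_e$ is the angle between $w_e$ and $h_e$, a solution with excess $X$ therefore satisfies
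$$
X\ge\sum_e|w_e|\big(\kappa_e+(1-\kappa_e)(1-\cos\phi_e)\big)\ge c\sum_e|w_e|(\kappa_e+\phi_e^2).\tag{1}
$$

**Lemma 1.** *Consecutive legs of a fragment satisfy $|h_e-h_{e-1}|\le2(\kappa_e+\kappa_{e-1})$. If legs $e$ and $e-2$ of a fragment are both full, then $|h_e-h_{e-2}|^2\le8(\kappa_e+\kappa_{e-2})$.*

**Proof.** We have $|h_e-b_e|=\kappa_e$ and $|b_e-b_{e-1}|=1/Q$. One of two consecutive legs is not full, so $1/Q\le\kappa_e+\kappa_{e-1}$. This proves the first claim.

On a full leg, $\sum_i|\omega_i-h_e|^2=2Q\kappa_e$. Full legs $e$ and $e-2$ share $Q-1\ge Q/2$ customers. Summing $|h_e-h_{e-2}|^2\le2|\omega_i-h_e|^2+2|\omega_i-h_{e-2}|^2$ over these customers gives the second claim. □

### 3.2. Counting Solutions

For $\delta>0$, define
$$\alpha=\min\{1,\sqrt{\delta Q}\},\quad \tau=\max\{\alpha,Q^{-1/2}\},\quad
\Psi_1=\frac{nQ\delta^4}{\alpha^3\tau^3},\quad \Psi_2=\frac{Q\delta^2}{\alpha\tau^2}.$$

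**Proposition 1.** *The probability that some solution with $k$ fragments has excess at most $m\delta$ is at most $C^m\Psi_1^{m-k}\Psi_2^k$.*

**Proof.** Such a solution has length at most $m/Q+m\delta$, so $\alpha^2\sum_e|w_e|\le2m\delta$.

Put $\gamma_e=\alpha$ for a full leg and $\gamma_e=\tau$ otherwise. In both cases, $\gamma_e^2\le\alpha^2+\kappa_e$. Let $r_e\ge0$ be the largest integer for which $s_e=2^{r_e}\gamma_e$ satisfies $s_e^2\le\alpha^2+\kappa_e$. Then $\kappa_e\le\sqrt{\kappa_e}\le2s_e$.

Round the polar angle of $h_e$ down to a multiple of $s_e$, obtaining a direction $\hat h_e$. Let $\hat\phi_e$ be the angle between $w_e$ and $\hat h_e$. By (1),
$$\sum_e|w_e|(s_e^2+\hat\phi_e^2)\le Cm\delta.\tag{2}$$

*Probability of one configuration.* Fix the stop sequences of the $k$ fragments and all the values $r_e,\hat h_e$. The joint density of the $2m$ locations is at most $C^mS^{-2m}$. Change variables to the $k$ initial pickups and the $2m-k$ vectors $w_e$. This change preserves volume. If $\phi$ is the angle of $w$ from a fixed direction, then
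$$\int_{\mathbb R^2}e^{-|w|(s^2+\phi^2)/\delta}\,dw=\delta^2\int_{-\pi}^{\pi}\frac{d\phi}{(s^2+\phi^2)^2}\le2\delta^2s^{-3}.$$
By the exponential Markov inequality, (2) has probability at most
$$C^mS^{2k-2m}\prod_e\delta^2\gamma_e^{-3}2^{-3r_e}.\tag{3}$$

*Number of rounded headings.* Keep the stop sequences and the $r_e$ fixed. The first leg of a fragment has $\kappa_e\ge1/2$, so it has $O(1)$ possible rounded headings.

Give each other leg $e$ a reference leg $e'$. Take $e'=e-2$ if $e$ and $e-2$ are full legs of the same fragment, and take $e'=e-1$ otherwise. Lemma 1 gives $|\hat h_e-\hat h_{e'}|\le C(s_e+s_{e'})$. Given $\hat h_{e'}$, the number of choices for $\hat h_e$ is therefore at most
$$C(1+s_{e'}/s_e)\le2C\,2^{r_{e'}}\max\{1,\gamma_{e'}/\gamma_e\}.$$

Let $q$ be the number of legs that start at a pickup and are not full. The first leg of each fragment is of this kind, so $q\ge k$. The maximum above can exceed one only when $e$ is full and $e'=e-1$. In that case, $e-1$ starts at a pickup, because otherwise $e-2$ would be full. Hence the factor $\tau/\alpha$ occurs at most $q$ times. Each leg is a reference at most twice, so the number of sequences of rounded headings is at most
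$$C^m(\tau/\alpha)^q\prod_e2^{2r_e}.\tag{4}$$

*Summation.* There are $m-q$ full legs and $m-k+q$ other legs. Multiply (3) by (4) and sum over all $r_e\ge0$. The result is at most
$$C^mS^{2k-2m}\Big(\frac{\delta^2}{\alpha^3}\Big)^{m}\Big(\frac{\delta^2}{\tau^3}\Big)^{m-k}\Big(\frac\alpha\tau\Big)^{2q},$$
and we may replace $q$ by $k$ because $\alpha\le\tau$.

A concatenation of the fragments is determined by its pickup and delivery pattern, the order of its pickups, and the customer who leaves at each delivery. There are at most $4^m m!\,Q^m$ choices. Each collection of $k$ fragments has $k!$ concatenations, so there are at most $(4Q)^m m^{m-k}$ collections. Substituting $m=nS^2$ completes the proof. □

**Proof of Theorem 1(1) and Theorem 2.** The functions $\Psi_1,\Psi_2$ are continuous in $\delta$ and take the following values.

| | $\delta\le Q^{-2}$ | $Q^{-2}\le\delta\le Q^{-1}$ | $\delta\ge Q^{-1}$ |
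|---|---|---|---|
| $\Psi_1$ | $nQ\delta^{5/2}$ | $n\delta/Q^2$ | $nQ\delta^4$ |
| $\Psi_2$ | $(\delta Q)^{3/2}$ | $(\delta/Q)^{1/2}$ | $Q\delta^2$ |

At $\delta=\Phi/n$, we have $\Psi_1=1$ and $\Psi_2\le1$. At $\delta=c\Phi/n$ with $c<1$, both are therefore at most $\sqrt c$. Summing Proposition 1 over $k$ gives at most $m(C\sqrt c)^m$, which is below $2^{-m}$ for small $c$. This proves Theorem 1(1).

For all $\delta\le1$, the table gives $\Psi_1\le nQ\delta^{5/2}$ and $\Psi_2\le(\delta Q)^{3/2}$. For each $k$, put $\ell=m/k$ and
$$\delta=c\,n^{-(2\ell-2)/(5\ell-2)}Q^{-(2\ell+1)/(5\ell-2)}.$$
The bound of Proposition 1 is then at most $C^mc^{(5m-2k)/2}\le(Cc^{3/2})^m$. Summing over $k$ proves Theorem 2. □

## 4. Assigning Customers to Corridors

This section treats the periodic model with $Q\le n^{1/3}$. We may assume that $n$ exceeds a constant depending on $g$. The vehicle will drive laps along narrow closed corridors. Routing in strips is classical (see Daganzo 1984). Here, we must also keep the demand on each corridor nearly constant along its length and refill most seats shortly after they become free.

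### 4.1. Parameters and Tools

Set $\lambda=\ln n$ and
$$
(M_0,J_0,R_0)=\begin{cases}
\big(n^{1/5}Q^{7/10},\ (nQ)^{1/5},\ n^{1/5}Q^{-4/5}\big),&Q\le n^{1/4},\\
\big((n/Q)^{1/2},\ Q,\ 1\big),&Q>n^{1/4}.
\end{cases}
$$
In both cases, $M_0^2J_0R_0^2=n$, $\max\{Q,n^{1/5}\}\le J_0\le M_0$, $1\le R_0\le M_0$, and
$$M_0^2R_0/Q\le R_0J_0^2=nQ/M_0^2=\Phi.\tag{5}$$
Let $M,J,R$ be the largest powers of two not exceeding $M_0/\lambda^2$, $J_0$, and $R_0$, respectively. Put $N=n/(M^2J)$ and $D=\lambda^6R$. Then
$$N\asymp\lambda^4R^2,\qquad N/M=O(D),\qquad Q\le2J,\qquad J\le M^2.\tag{6}$$

An event is *likely* if it fails with probability $O(n^{-10})$. We use Bernstein's inequality in the following form. If $Y$ is a sum of independent variables bounded by a constant and $\operatorname{Var}Y\le V$, then
$$|Y-\mathbb EY|\le C(\sqrt{V\lambda}+\lambda)\tag{7}$$
with probability at least $1-n^{-20}$. We apply (7) to $O(n^3)$ sums, so it is likely that all the resulting estimates hold together.

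The next lemma is a linear form of the dyadic balancing used in random matching (Ajtai, Komlós, and Tusnády 1984; see also Leighton and Shor 1989).

**Lemma 2.** *Consider a $P\times P$ grid graph, where $P\le n$ is a power of two. There is a linear map from vertex functions $z$ to signed flows $f_e(z)=\sum_va_{ev}z_v$ with the following properties. The net outflow at $v$ is $z_v-\bar z$, where $\bar z$ is the average of $z$. Moreover, $|a_{ev}|\le C$ and $\sum_va_{ev}^2\le C\lambda$ for every edge $e$.*

**Proof.** Let $z^{(k)}$ be obtained by averaging $z$ over dyadic squares of side $2^k$. Within each such square, transform $z^{(k-1)}$ into $z^{(k)}$ by equalizing along rows and then along columns. Each edge flow is a combination of the four quadrant averages with coefficients $O(2^k)$. Each vertex of the square thus has coefficient $O(2^{-k})$.

Sum these flows over $k$. At most $4^k$ vertices first share a square with $e$ at level $k$, and each has total coefficient $O(2^{-k})$. Both bounds follow. □

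### 4.2. Corridors

A customer is *eastbound* if its trip vector is $(u,\sigma u)$ with $u>0$ and $|\sigma|<1$. We treat these customers only. The other three sectors are handled separately by rotating the instance through right angles about the center of the square.

For $j=1,\dots,M$, put $\sigma_j=(2j-1-M)/M$. An eastbound customer has *class* $j$ if $|\sigma-\sigma_j|<1/M$.

**Definition 4 (Corridor).** The *corridors* of class $j$ are the closed curves formed on the torus by the lines $y=i/M+\sigma_jx$, $i\in\mathbb Z$. On the corridor through $(0,i/M)$, the point $(t,\ i/M+\sigma_jt+y)$ has *abscissa* $t$ and *offset* $y$. A *box* is the part of a corridor between consecutive abscissae in $J^{-1}\mathbb Z$.

Because $M\sigma_j$ is odd and $M$ is a power of two, each class has $S$ corridors, indexed by $i=0,\dots,S-1$. On each of them, $t$ ranges over $\mathbb R/MS\mathbb Z$. There are $S^2M^2J$ boxes in total.

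Assign each class-$j$ customer to the line of that class that is vertically closest to the midpoint of its trip. Given the trip vector, the corridor, abscissa, and offset $U\in[-\frac1{2M},\frac1{2M})$ of the midpoint are independent and uniform. The pickup has offset $U-\xi$ and the delivery has offset $U+\xi$, where $\xi=u(\sigma-\sigma_j)/2$. Both offsets lie in $[-1/M,1/M]$.

A customer's *ride* is the interval of abscissae from its pickup to its delivery. The *load* at a point of a corridor is the number of rides covering it. Its mean $\mu_j$ depends only on the class. Because $g$ is bounded and $g(0)>0$, we have $\mu_j\asymp n/M^2=NJ$, and the expected number of stops in a box is of order $N$.

### 4.3. Linking Deliveries to Pickups

A *link* joins a delivery to a pickup slightly ahead of it on the same corridor. The two customers will use the same seat. For any pair of stops on a corridor, write $\Delta t$ and $\Delta y$ for the changes in abscissa and offset.

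**Proposition 2.** *It is likely that there is a set of links, no two sharing a stop, with the following properties.*

1. *Every link has $0<\Delta t\le6/J$.*
2. *Every box contains $O(D)$ unlinked deliveries.*
3. *Every point of a corridor is covered by $O(D)$ links.*
4. *The sum of $\Delta y^2/\Delta t$ over all links is $O(S^2DJ^2)$.*

**Proof.** For a trip $v=(u,\sigma u)$ of class $j$, let $v'=(u,(2\sigma_j-\sigma)u)$. Independently declare the customer *regular* with probability $\min\{1,g(v')/g(v)\}$. The regular customers have density $u\min\{g(v),g(v')\}$ in $(u,\sigma)$, which is symmetric about $\sigma_j$. Their pickup and delivery offsets therefore have the same atomless law $\nu_j$.

A customer is regular and of class $j$ with probability $\asymp1/M$. By the Lipschitz condition, it is irregular and of class $j$ with probability $O(M^{-2})$. By (6) and (7), each box contains $O(N/M+\lambda)=O(D)$ irregular stops. We leave these unlinked and consider only regular stops below.

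Divide $[-1/M,1/M]$ into $R$ rows of equal $\nu_j$-mass, and divide each box into $R$ equal columns. Let $\beta_r$ be the total height of row $r$ and its adjacent rows. Then $\beta_r\le2/M$ and $\sum_r\beta_r\le6/M$. For the purpose of matching, shift each delivery in row $r$ forward by $(2/R+M\beta_r)/J$. Abscissae are uniform and independent of offsets, so the shift preserves the distribution.

In each cell, the numbers of pickups and shifted deliveries have the same mean, of order $N/R^2\asymp\lambda^4$. By (7), both numbers are of order $\lambda^4$. Within a box, let $z$ count shifted deliveries minus pickups in each cell, and apply Lemma 2. Each $f_e(z)$ is a sum of bounded independent contributions from the customers, with mean zero and variance $O(\lambda^5)$. Hence $|f_e(z)|=O(\lambda^3)$. Similarly, $R^2|\bar z|=O(\sqrt{N\lambda})$.

Every cell thus has enough deliveries of its own to supply its outgoing flows. After these are sent, each cell has imbalance $\bar z$. We obtain a fractional matching between equal or adjacent cells that misses $O(\sqrt{N\lambda})$ stops per box. The graph is bipartite, so there is an integral matching at least as large. Take its pairs as the links.

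A link from row $r$ satisfies
$$|\Delta y|\le\beta_r,\qquad M\beta_r/J\le\Delta t\le(4/R+M\beta_r)/J.$$
This gives property 1. Property 2 follows because the shifts span at most four boxes. Links from row $r$ that cover a given abscissa have their shifted deliveries in $O(1+RM\beta_r)$ cells. Summing over $r$ gives $O(\lambda^4R)$ links, which proves property 3.

Finally, each row of a box contributes $O(\lambda^4R)$ links with $\Delta y^2/\Delta t\le J\beta_r/M$. Each box therefore contributes $O(\lambda^4RJ/M^2)$, which proves property 4. □

### 4.4. Leveling the Loads

Let $C_1$ be a constant to be fixed in Section 5.1. Choose multiples $H_1,\dots,H_M$ of $Q$ so that all initial partial sums of
$$\varepsilon_j=H_j-\mu_j-C_1D$$
lie in $[0,Q)$. A corridor of class $j$ will be given $H_j$ seats. Both $Q$ and $D$ are $o(NJ)$, so $H_j\asymp n/M^2$.

The random loads may exceed $H_j$. We correct them by reassigning customers to nearby corridors.

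**Proposition 3.** *It is likely that customers can be reassigned so that the following hold, with implied constants independent of $C_1$.*

1. *Every stop has offset at most $3/M$ in absolute value, and every customer's slope is within $3/M$ of its corridor's slope.*
2. *Every box gains and loses $O(D)$ stops.*
3. *The load on a corridor of class $j$ is everywhere at most $H_j-C_1D+O(D)$.*

**Proof.** Fix a power of two $B\ge4$ such that $g\ge g(0)/2$ on $[-2/B,2/B]^2$. For $b=0,\dots,BS-1$, consider the *window* of horizontal coordinates $|x-x_b|\le1/B$, where $x_b=b/B$. The corridors cross this window in the *lanes*
$$y=i/M+\sigma_j(x-\lfloor x_b\rfloor),\qquad 0\le i<MS,\quad 1\le j\le M.$$
Group the lanes by consecutive values of $i$ into $S$ grids of size $M\times M$, indexed by $(i,j)$. Adjacent lanes differ by at most $2/M$ in both height and slope.

A customer is *available* in a window if its ride starts in the left half and ends in the right half. This happens for at most one window. Independently give each customer one of the four grid directions, uniformly at random. We allow an available customer to move only to the adjacent lane in that direction. This ensures property 1.

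*Step 1: Realizing prescribed moves.* Fix an ordered pair of adjacent lanes. The customers allowed to move from the first to the second form a bipartite multigraph between the $J/B$ left boxes and the $J/B$ right boxes. Put $K=\lceil\lambda^{7/2}R\rceil$, so that $K=o(N)$. We claim it is likely that every such graph has a subgraph with any prescribed integer degrees in $[2K,4K]$ whose sums on the two sides agree.

For a set $A$ of left boxes and a set $A'$ of right boxes, let $E(A,A')$ count the edges between them. By the max-flow min-cut theorem, it suffices that
$$E(A,A')\ge\deg(A)-\deg(\overline{A'})=\deg(A')-\deg(\overline A),\tag{8}$$
where bars denote complements within a side.

Suppose that the right side is positive and, by symmetry, that $s=|A|\le|A'|$. Then $|\overline{A'}|<2s$, so $|A'|\ge J/(3B)$. There are at most $n^{3s}$ such pairs of sets, and the right side of (8) is at most $4Ks$.

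Number the boxes outward from $x_b$ on each side. Rides of horizontal length $u\le2/B$ have intensity at least $cnuM^{-2}\,dt\,du$ on a lane. Boxes $a$ and $a'$ are therefore joined by at least $cN(a+a'-1)/J^2$ edges in expectation. It follows that the binomial variable $E(A,A')$ has mean at least $cNs$. By Chernoff's bound, it is below $4Ks$ with probability at most $e^{-cNs}$. Because $N\ge c\lambda^4$, a union bound proves the claim.

*Step 2: Choosing the moves.* Fix a grid. At each box boundary $x$ of its window, let $z_x(i,j)$ be the original load of lane $(i,j)$ minus $\mu_j$. Let $\bar\varepsilon\ge0$ be the average of the $\varepsilon_j$. Let $f^0$ be the flow in the $j$-direction with net outflow $\bar\varepsilon-\varepsilon_j$ at $(i,j)$. The bound on the partial sums gives $|f^0_e|\le Q$.

Put $\psi_b(x)=1-B|x-x_b|$ on the window. For each oriented grid edge $e$, let $G_e(x)$ be a nearest integer to
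$$\psi_b(x)\big(f_e(z_x)+f_e^0\big).$$
It vanishes at both ends of the window.

For consecutive boundaries $x<x'$, the function $z_{x'}-z_x$ counts pickups minus deliveries in one box of each lane. Lemma 2 and (7) give
$$|f_e(z_{x'}-z_x)|=O(\lambda\sqrt N),\qquad |f_e(z_x)|=O(\lambda\sqrt{NJ}).$$
Thus each increment $\Delta G=G_e(x')-G_e(x)$ is $O(\lambda\sqrt N+Q/J)=O(\lambda^3R)$. In particular, $|\Delta G|\le K$.

Use Step 1 to move customers along $e$, with $3K+\Delta G$ pickups in each left box and $3K-\Delta G$ deliveries in each right box. These sums agree because $G_e$ vanishes at both ends. Also move customers against $e$, with exactly $3K$ stops in each box. The net load moved along $e$ at boundary $x$ is then $G_e(x)$. Do this for every edge of every grid. Each box gains and loses $O(K)$ stops, which proves property 2.

*Step 3: The resulting loads.* The net outflow of $f(z_x)+f^0$ at a lane equals its original load minus
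$$H_j-C_1D+\bar z_x-\bar\varepsilon.$$
By (6) and (7), $|\bar z_x|=O(\sqrt{n\lambda}/M^2)=O(\sqrt{N\lambda})=O(D)$. The functions $\psi_b$ sum to one, and rounding contributes $O(1)$. Hence property 3 holds at all box boundaries.

Within a box, the original load varies by $O(\sqrt{N\lambda})$. To see this, divide the box into $\lceil N\rceil$ equal parts. Apply (7) to pickups minus deliveries in each initial union of parts, and to the number of stops in each part. The reassigned customers add a variation of $O(K)$. Property 3 therefore holds everywhere. □

## 5. Constructing Routes

Sections 5.1 and 5.2 keep the assumptions of Section 4 and suppose that its likely events occur in all four sectors. If they fail, we serve the customers separately at cost $O(mS)=O(n^4)$. This adds $o(1)$ to the expected length.

### 5.1. Tracks and Laps

Construct the links, reassign the customers, and delete every link that touches a reassigned customer. After each delivery that now has no link, reserve an interval of length $1/J$, called a *pad*. By Propositions 2 and 3, each box contains $O(D)$ such deliveries.

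Treat rides, links, and pads as half-open intervals. Each point of a class-$j$ corridor is covered by at most $H_j-C_1D+O(D)$ of them. Fix $C_1$, the same in all sectors, so that this number is at most $H_j$.

Cut a corridor at abscissa zero. Join its rides through their links, and attach each pad to its ride. The resulting chains, truncated at the cut, are intervals of $[0,MS)$ with overlap at most $H_j$. Greedy interval coloring divides them into $H_j$ families of disjoint intervals, some possibly empty. We call these families *tracks*. A track describes the use of one seat during one lap.

Customers whose rides cross the cut must keep their seats between laps. Choose a permutation of the tracks that maps the pickup track of each such customer to its delivery track. We join the cycles of this permutation in sorted order, in the spirit of Gilmore and Gomory (1964).

**Algorithm 1** (Serving One Corridor)

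1. Write each cycle as a list of tracks. Its *closing customer*, if there is one, has its pickup in the last track and its delivery in the first.
2. Concatenate these lists. Put cycles without a closing customer first, and order the others by increasing delivery abscissa of their closing customers.
3. Move the delivery of each closing customer to the first track of the next cycle, if there is a next cycle.
4. Split the list into $Q$ consecutive blocks of $V_j=H_j/Q$ tracks. Rotate each block cyclically by an independent uniform amount.
5. Set aside the customers carried across a block end or rotation point. There are at most $2Q$ of them.
6. Drive $V_j$ laps, each starting and ending at abscissa and offset zero. Seat $a$ follows block $a$, and the stops of each lap are visited in order of abscissa.
7. Serve the customers set aside in two sweeps of $|t|\le1/2$, with at most $Q$ customers in each sweep.

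Step 3 is feasible because the next track reserves its seat up to a later delivery, which is itself moved or set aside. Thus no seat ever holds two customers, and every customer is served.

### 5.2. Length of the Routes

Call a lap *nominal* if it visits the stops of its $Q$ tracks as they were before Steps 3 and 5. Inserting a delivery in order of abscissa costs $O(1/M)$, and deleting a stop does not increase the length. Steps 3, 5, and 7 therefore add $O(H_j/M+1)$ per corridor. Connecting all corridor starting points to the depot costs $O(S)$. These contributions total $O(S(n/M^2+M))$, so it remains to bound the nominal laps.

Put $\rho_j=(1+\sigma_j^2)^{1/2}$. Define the *detour* of a movement $w=(\Delta t,\sigma_j\Delta t+\Delta y)$ as $|w|-\langle w,(1,\sigma_j)\rangle/\rho_j$. The triangle inequality and Taylor's theorem bound it by
$$\min\Big\{2|\Delta y|,\frac{\Delta y^2}{2\Delta t}\Big\}\le C\chi(\Delta t),\qquad\text{where }\chi(s)=\min\Big\{\frac1M,\frac1{M^2s}\Big\}.\tag{9}$$
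The length of a lap is $MS\rho_j$ plus the sum of its detours.

**Proposition 4.** *The total detour of the nominal laps, taken as zero if a likely event fails, has expectation $O\big(S^2(DJ^2+nQ\lambda/M^2)\big)$.*

**Proof.** The first and last movements of all laps contribute $O(Sn/M^2)$.

A movement between two stops of one track is a ride, is a link, or contains a pad. A ride has $|\Delta y|\le3\Delta t/M$, so rides contribute $O(S^2n/M^2)$. Links contribute $O(S^2DJ^2)$ by Proposition 2. A movement containing a pad has $\Delta t\ge1/J$ and hence detour $O(J/M^2)$. There are $O(S^2M^2JD)$ pads, so these movements also contribute $O(S^2DJ^2)$.

Movements with $\Delta t>1/4$ contribute $O(S^2n/M^2)$ by (9).

Every remaining movement joins stops of different customers in different tracks and has $\Delta t=s\le1/4$. The two customers' slopes differ by $O(1/M)$. The second stop also lies within vertical distance $O(1/M)$ of the point reached from the first by following the first customer's slope for horizontal distance $s$.

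Let $Z$ be the sum of $\chi(s)$ over all ordered pairs of stops of distinct eastbound customers that meet these geometric conditions. This sum depends only on the instance. Each stop is uniform on the torus and independent of its customer's trip vector, so
$$\mathbb EZ\le Cm^2\cdot\frac1M\int_0^{1/4}\chi(s)\frac{ds}{MS^2}=O(S^2n^2\lambda/M^4).$$
Given the tracks, the random rotations place two distinct tracks in the same lap with probability at most $1/V_j=O(QM^2/n)$. The remaining movements therefore contribute $O(S^2nQ\lambda/M^2)$ in expectation. □

**Proof of Theorem 1(2) for $Q\le n^{1/3}$.** Without detours, the eastbound laps have total length
$$\frac{S^2M}Q\sum_j\rho_jH_j\le\frac{S^2M}Q\sum_j\rho_j\mu_j+O\Big(\frac{S^2M^2D}Q+S^2M\Big).\tag{10}$$
Here $\sum_j\rho_j\varepsilon_j=O(Q)$ by summation by parts, because $(\rho_j)$ has bounded total variation.

The quantity $S^2M\mu_j$ is the expected sum of the horizontal lengths $u$ of the class-$j$ trips. By convexity,
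$$|v|\ge\rho_ju+\frac{\sigma_j}{\rho_j}u(\sigma-\sigma_j).$$
The last term has mean zero among regular customers of a class. It is $O(1/M)$ for each irregular customer, and the expected number of these is $O(m/M)$. The first term on the right of (10) is therefore at most the eastbound part of $\mathbb EF$ plus $O(S^2n/M^2)$.

Adding the four sectors gives
$$\mathbb EX^*\le CS^2\Big(\frac{M^2D}Q+DJ^2+\frac{nQ\lambda}{M^2}+M\Big).$$
By (5), the first three terms in parentheses are $O(\lambda^2\Phi)$, $O(\lambda^6\Phi)$, and $O(\lambda^5\Phi)$. The last satisfies $M\le\sqrt n\le\Phi$. □

### 5.3. The Planar Model

**Proof of Theorem 1(3) for $Q\le n^{1/3}$.** Reduce the instance modulo $S$, and construct the rides, links, and pads as before. Cut the corridors wherever they meet the boundary of the square. This gives $O(M^2S)$ straight *chords*.

Call a customer *peripheral* if its pickup is within distance two of the boundary. There are $O(nS)$ peripheral customers in expectation. Every other ride lies within one chord, and its corridor coordinates give its true planar locations.

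On each class-$j$ chord, color the truncated chains with $H_j$ tracks. Use the random rotations in Step 4 of Algorithm 1 to group these into $V_j$ passes of $Q$ tracks. Each pass runs from the western end of the chord to the eastern end. Estimate (10) and the proof of Proposition 4 apply to these passes. The only change is that their first and last movements now contribute $O(M^2S\cdot nM^{-2}\cdot M^{-1})=O(nS)$. Delete the peripheral customers, which does not lengthen any pass.

A half-turn about the center of the square preserves the lines of each class. Because $g$ is symmetric, the westbound construction also has the same numbers $H_j$. Each chord thus has equally many passes in the two directions, and alternating them gives a closed tour based on the boundary. The northbound and southbound passes pair up in the same way.

One trip around the boundary connects all these tours. It also serves each peripheral customer by an excursion of length $O(1)$. The expected additional length, including the depot connection, is $O(nS)$. □

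### 5.4. Large Capacities

**Proof of Theorem 1(2) and (3) for $Q>n^{1/3}$.** Use a grid of cells of side $1/a$, where $a=\lceil(n/Q)^{1/4}\rceil$. Group customers by their pickup and delivery cells, and split each group into as few batches of size at most $Q$ as possible. There are $O(S^2a^4+m/Q)=O(S^2n/Q)$ batches.

Any $Q$ points in a cell lie on a path of length $O(\sqrt Q/a)$ (Few 1955). Traverse the unit squares row by row, and serve each batch by an excursion from the unit square containing its pickups. The total length is
$$O\Big(\frac{S^2n}Q\Big(1+\frac{\sqrt Q}a\Big)\Big)=O\big(S^2(n/Q+n^{3/4}Q^{-1/4})\big)=O(S^2\Phi).$$
No logarithmic factor is needed in this range. □

### 5.5. Fragment Sizes and Ride Times

**Corollary 1.** *Fix $Q\ge2$. Consider the periodic model, or the planar model with symmetric $g$ and $S\ge\sqrt n$. With probability tending to one as $n\to\infty$, every optimal solution has mean fragment size at least $c\ln n/\ln\ln n$.*

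**Proof.** By Theorem 1 and Markov's inequality, $X^*\le S^2n^{3/5}\ln^7n$ with probability tending to one. Theorem 2 then gives $n^{6/(25\ell-10)}\le C_Q\ln^7n$, where $C_Q$ depends on $g$ and $Q$. Taking logarithms proves the claim. □

**Corollary 2.** *Fix $Q\ge2$ and $\Delta>0$, and require each customer $i$ to ride a distance of at most $|v_i|+\Delta$. Theorem 1 remains true, with $C$ also depending on $Q$ and $\Delta$.*

**Proof.** The lower bound is unaffected. In an optimal unrestricted solution, the ride distances sum to at most $Q(F+X^*)$. Hence at most $QX^*/\Delta$ customers violate their limits. Deleting them lengthens no other ride. Serve them individually during a traversal of the unit squares, at additional cost $O(S^2+QX^*/\Delta)$. □

## 6. Conclusion

For homogeneous random demand without time windows, we determined the excess of the optimal DARP cost over the flow bound within a factor $O(\ln^6n)$. The result covers all capacities $2\le Q\le n$, on a torus and, for symmetric demand, in a large planar square. At fixed capacity, the exponent is $3/5$, and no fixed limit on fragment size attains it. In these models, the long leapfrogging routes that motivated restricted fragments are a necessary feature of optimal solutions.

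Several questions remain open. We have not removed the logarithmic gap for $Q\le n^{1/3}$, and we have not shown that the exponents in Theorem 2 are attained. The planar upper bound is informative only when the region is large compared with the trips. Finally, the construction allows ride limits at fixed capacity but does not handle time windows.

## References

Ajtai M, Komlós J, Tusnády G (1984) On optimal matchings. *Combinatorica* 4(4):259–264.

Alyasiry AM, Forbes M, Bulmer M (2019) An exact algorithm for the pickup and delivery problem with time windows and last-in-first-out loading. *Transportation Sci.* 53(6):1695–1705.

Beardwood J, Halton JH, Hammersley JM (1959) The shortest path through many points. *Proc. Cambridge Philos. Soc.* 55(4):299–327.

Charikar M, Raghavachari B (1998) The finite capacity dial-a-ride problem. *Proc. 39th IEEE Sympos. Foundations Comput. Sci.*, 458–467.

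Daganzo CF (1984) The length of tours in zones of different shapes. *Transportation Res. Part B* 18(2):135–145.

Daganzo CF, Ouyang Y (2018) A general model of ridesharing services. Preprint, arXiv:1807.01140.

Few L (1955) The shortest path and the shortest road through $n$ points. *Mathematika* 2(2):141–144.

Gilmore PC, Gomory RE (1964) Sequencing a one state-variable machine: A solvable case of the traveling salesman problem. *Oper. Res.* 12(5):655–679.

Gupta A, Hajiaghayi M, Nagarajan V, Ravi R (2010) Dial a ride from $k$-forest. *ACM Trans. Algorithms* 6(2). Preprint version, arXiv:0707.0648.

Haimovich M, Rinnooy Kan AHG (1985) Bounds and heuristics for capacitated routing problems. *Math. Oper. Res.* 10(4):527–542.

Leighton T, Shor P (1989) Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9(2):161–187.

Olsen M (2016) Towards asymptotically optimal one-to-one PDP algorithms for capacity 2+ vehicles. Preprint, arXiv:1610.09132.

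Rist Y, Forbes MA (2021) A new formulation for the dial-a-ride problem. *Transportation Sci.* 55(5):1113–1135.

Stein DM (1978) An asymptotic, probabilistic analysis of a routing problem. *Math. Oper. Res.* 3(2):89–101.

Treleaven K, Pavone M, Frazzoli E (2013) Asymptotically optimal algorithms for one-to-one pickup and delivery problems with applications to transportation systems. *IEEE Trans. Automatic Control* 58(9):2261–2276.

Zech RM, Molkenthin N, Timme M, Schröder M (2022) Collective dynamics of capacity-constrained ride-pooling fleets. *Sci. Rep.* 12:10880.

Zhao B, Wang K, Wei W, Leus R (2024) The dial-a-ride problem with limited pickups per trip. Preprint, arXiv:2408.07602.
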